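\documentclass[letter]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{A Short Proof of the Rate Bounds for Multi-Message Private Information Retrieval with $DL+1$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user downloads $D$ of $K$ messages from $N$ non-colluding replicated servers, none of which may learn which messages are wanted. For $N=DL+1$, Wang, Heidarzadeh, and Sprintson obtained a rate that is achievable by a linear scheme with $L$ subpackets per message, and showed that it equals the capacity when $D$ divides $K$.

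This paper gives a short, self-contained proof of these results over $\F_q$ whenever $(q,L)\neq(2,1)$. We start from the distribution of the query seen by one server, and choose it so that the demand part of the query vanishes with probability $1/N$, independently of the remaining part. Privacy and the capacity formula are both immediate from this property. We also examine the excluded pair $(q,L)=(2,1)$, which the original construction does not cover either. There the capacity formula for $D\mid K$ still holds, but the general rate is not achievable for $K=7$ and $D=4$.
\end{abstract}

\section{Introduction}
\emph{Private Information Retrieval (PIR)}~\cite{CGKS1995} asks how to read from a replicated database while hiding from each server what is being read. For a single message, Sun and Jafar~\cite{SJ2017} determined the best download rate, and Tian, Sun, and Chen~\cite{TSC2019} attained it with $N$ servers and only $N-1$ subpackets per message.

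Banawan and Ulukus~\cite{BU2018} studied \emph{Multi-message PIR (MPIR)}, in which $D$ of the $K$ messages are wanted. They proved a general converse, and matched it when $D\geq K/2$ or $D\mid K$. For some other parameters, their rate was improved in~\cite{HWS2025}. The addition-based schemes in these works use many subpackets; see~\cite{H2026} for the count in the case of~\cite{BU2018}.

Wang, Heidarzadeh, and Sprintson gave a scheme with only $L$ subpackets for $N=DL+1$, first for $L=1$~\cite{WHS2022} and then for all $L$~\cite{WHS2025}. Theirs is the only proof of this result that we know. It uses a two-parameter table of probabilities and random invertible matrices with circulant support. Privacy is checked by a case analysis over the size of a query's support and its overlap with the demand. Optimality for $D\mid K$ is then derived from the characteristic roots of a family of recurrences.

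In this work, we reach the same rate from the server's side. We fix one distribution $\mu$ on query vectors, under which the coefficients of any $D$ messages all vanish with probability $1/N$, independently of the other coefficients. One query follows $\mu$ conditioned on the demand coefficients vanishing, and the other $N-1$ follow $\mu$ conditioned on the opposite event. After shuffling, every server sees $\mu$, so no case analysis is needed. A random basis replaces the circulant-support matrices. When $D\mid K$, the zero query is an intersection of $K/D$ independent events of probability $1/N$, so no characteristic roots are needed. The argument works over $\F_q$ unless $(q,L)=(2,1)$, and we show separately that this exception cannot be removed.

Several ingredients come from earlier work. Downloading one interference combination and cancelling it from all other answers is the design of~\cite{TSC2019,WHS2022,WHS2025}, and the supports of our queries have the same distribution as in~\cite{WHS2025}. Recurrence~\eqref{eq:rec} is the one that counts stages in~\cite{BU2018}, and its initial values were optimized in~\cite{HWS2025}. The converse is the argument of~\cite{SJ2017,BU2018}, in the form used in~\cite{IH2026}; we include it for completeness. The simplification lies in reading the recurrence as an independence statement and building the scheme on that statement.

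\section{Problem Setup}
We use the model of~\cite{WHS2025}. Bold letters denote random variables, and $[i]:=\{1,\dots,i\}$.

Each of $N$ servers holds the messages $\bX_1,\dots,\bX_K$, which are independent and uniform over $\F_q^m$. Let $B:=m\log_2q$ and $\bX_T:=(\bX_k)_{k\in T}$. The user wants $\bX_W$, where the \emph{demand set} $W$ is a uniformly chosen $D$-subset of $[K]$, independent of the messages. The other messages are \emph{interference}.

Given $W$, the user draws queries $\bQ=(\bQ_1,\dots,\bQ_N)$ independently of the messages. Server $n$ receives $\bQ_n$ and returns $\bA_n$, a fixed function of $\bQ_n$ and the messages. Write $\bA=(\bA_1,\dots,\bA_N)$. Two conditions must hold:
\begin{itemize}
\item \emph{Privacy:} for each $n$, the distribution of $\bQ_n$ is the same for all $W$.
\item \emph{Recoverability:} for each $W$, $H(\bX_W|\bA,\bQ)=0$.
\end{itemize}
The \emph{rate} is $DB/\sum_{n=1}^N H(\bA_n|\bQ_n)$.

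Let $L\mid m$. A protocol is \emph{linear with subpacketization degree $L$} if each message is cut into equal subpackets $\bX_{k,1},\dots,\bX_{k,L}$, and each answer is a list of $\F_q$-linear combinations of subpackets, specified by the query. The \emph{capacity} is the supremum of the rates of these protocols.

\section{Main Results}
Throughout, $1\leq D\leq K$, $L\geq1$, and $N=DL+1$.

For $j\in[D]$, put $\beta_j:=DL/\binom{D}{j}$. Let $M$ be the $D\times D$ matrix whose nonzero entries are
\[
M_{1,j}=\frac1{\beta_1}\ \ (j\in[D]),\qquad
M_{j+1,j}=\frac{\beta_j}{\beta_{j+1}}\ \ (1\leq j<D).
\]
With $e_j$ the $j$th unit column vector and $\mathbf 1$ the all-one column vector, define
\[
f_j:=\mathbf 1^\tr M^{K-D}e_j,\qquad
g_j:=\mathbf 1^\tr(I+M)^{K-D}e_j .
\]

\begin{theorem}\label{thm:1}
If $(q,L)\neq(2,1)$, the capacity of linear MPIR over $\F_q$ with $N=DL+1$ servers and subpacketization degree $L$ is at least
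\begin{equation}\label{eq:R}
R=\frac{DL}{N-\max_{j\in[D]}f_j/g_j}.
\end{equation}
For all $q$ and $L$, it is at most
\begin{equation}\label{eq:UB}
\left(\frac{1-1/N^{\lfloor K/D\rfloor}}{1-1/N}
+\frac{K/D-\lfloor K/D\rfloor}{N^{\lfloor K/D\rfloor}}\right)^{-1}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
If $(q,L)\neq(2,1)$ and $D\mid K$, the two bounds coincide, and the capacity is
\begin{equation}\label{eq:C}
C=\frac{1-1/N}{1-1/N^{K/D}}.
\end{equation}
\end{theorem}

These are Theorems~1 and~2 of~\cite{WHS2025}, with the condition on the field made explicit. Sections~\ref{sec:1} and~\ref{sec:2} contain their complete proofs. The next result concerns the remaining pair, and is not used in those proofs.

\begin{theorem}\label{thm:3}
Let $(q,L)=(2,1)$, so that $N=D+1$.
\begin{itemize}
\item[(i)] If $D\mid K$, the capacity is again~\eqref{eq:C}.
\item[(ii)] If $K=7$ and $D=4$, the capacity is less than $R$.
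\end{itemize}
\end{theorem}

\begin{remark}
The statements in~\cite{WHS2025} do not mention $q$, but the construction there needs $q\geq3$ whenever $K>D\geq2$. With positive probability, it calls for an invertible $D\times D$ matrix with exactly $j$ nonzero entries per row, where $j$ is even or $j=D$. No such matrix exists over $\F_2$. Theorem~\ref{thm:1} covers every $q\geq3$, and also $q=2$ with $L\geq2$. By Theorem~\ref{thm:3}(ii), the lower bound is false if no condition is imposed.
\end{remark}

\begin{remark}
As in~\cite{WHS2025}, each server in our scheme returns at most one linear combination. Ours may involve several subpackets of the same message, which the model permits, whereas theirs involves at most one.
\end{remark}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:1}
A query will be a vector $v=(v_1,\dots,v_K)$ of \emph{blocks} $v_k\in\F_q^L$, and its answer will be $\sum_{k,l}v_{k,l}\bX_{k,l}$. The \emph{support} of a vector is the index set of its nonzero blocks, and its \emph{weight} is the size of its support. Given $W$, we put $U:=[K]\setminus W$ and split $v=(v_W,v_U)$. Let $V_j$ be the set of vectors of weight $j$ in $(\F_q^L)^D$.

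\subsection{Proposed Scheme}
Let $j^*$ maximize $f_j/g_j$. Set $p_{K-D+j^*}:=\beta_{j^*}/(Ng_{j^*})$, and $p_{K-D+j}:=0$ for all other $j\in[D]$. Define the nonnegative numbers $p_{K-D},\dots,p_0$ by
\begin{equation}\label{eq:rec}
(N-1)\,p_s=\sum_{j=1}^D\binom Dj p_{s+j},\qquad 0\leq s\leq K-D.
\end{equation}
Let $\mu$ be the distribution that picks each support $S\subseteq[K]$ with probability $p_{|S|}$, and then a uniform vector with that support. It does not depend on $W$.

\textbf{Step 1.} The user draws $\bv$ from $\mu$ conditioned on $\bv_W\neq0$. With $j$ the weight of $\bv_W$, the user draws $(\bb_1,\dots,\bb_{N-1})$ uniformly from the ordered bases of $(\F_q^L)^D$ contained in $V_j$, and sets $\bb_0:=0$.

\textbf{Step 2.} The $N$ vectors $\bc_n:=(\bb_n,\bv_U)$, $0\leq n<N$, are sent to the $N$ servers in a uniformly random order. Let $\mathbf Y_n$ be the answer to $\bc_n$. A zero query needs no reply.

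\textbf{Step 3.} The user solves for $\bX_W$ from the differences $\mathbf Y_n-\mathbf Y_0$, $1\leq n<N$.

\subsection{Proof of Validity}
The following lemmas show that Step~1 is well defined, and give the properties that we need.

\begin{lemma}\label{lem:p}
The total mass of $\mu$ is $1$, and $Np_0=f_{j^*}/g_{j^*}$.
\end{lemma}

\begin{proof}
For $0\leq s\leq K-D$, let $x_s:=(p_{s+j}/\beta_j)_{j\in[D]}$, a column vector. Equation~\eqref{eq:rec} says that $p_s=\mathbf 1^\tr x_s$, and so $x_{s-1}=Mx_s$ for $s\geq1$. Since $x_{K-D}=e_{j^*}/(Ng_{j^*})$,
\[
Np_s=\mathbf 1^\tr M^{K-D-s}e_{j^*}/g_{j^*}.
\]
Taking $s=0$ gives the second claim. By~\eqref{eq:rec}, the supports that meet $U$ in a given $s$-set have mass $Np_s$. The total mass is therefore $\sum_s\binom{K-D}{s}Np_s=\mathbf 1^\tr(I+M)^{K-D}e_{j^*}/g_{j^*}=1$.
\end{proof}

\begin{lemma}\label{lem:ind}
Under $\mu$, for every demand set $W$, the event $\{v_W=0\}$ has probability $1/N$ and is independent of $v_U$.
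\end{lemma}

\begin{proof}
Fix $u$ of weight $s$. Up to the common factor $(q^L-1)^{-s}$, the events $\{v_W=0,\,v_U=u\}$ and $\{v_U=u\}$ have probabilities $p_s$ and $\sum_{j=0}^D\binom Djp_{s+j}=Np_s$.
\end{proof}

\begin{lemma}\label{lem:basis}
If $(q,L)\neq(2,1)$, then for each $j\in[D]$ the set $V_j$ contains a basis of $(\F_q^L)^D$. Each member of a uniformly drawn ordered basis in $V_j$ is uniform on $V_j$.
\end{lemma}

\begin{proof}
As $q^L\geq3$, every block is a difference of two nonzero blocks. Padding both with the same $j-1$ nonzero blocks writes any vector of weight one as a difference of two members of $V_j$. Hence $V_j$ spans. The linear maps that permute the blocks and act invertibly on each block are transitive on $V_j$, and they preserve the distribution of the basis. This gives the second claim.
\end{proof}

\subsection{Proofs of Recoverability and Privacy}\label{sec:priv}
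The differences in Step~3 are combinations of the $DL$ demand subpackets, and their coefficient vectors $\bb_1,\dots,\bb_{N-1}$ form a basis. They therefore determine $\bX_W$.

The probability $\mu(v)$ depends only on the weight of $v$. Thus, given $\bv_U$ and $j$, the vector $\bv_W$ is uniform on $V_j$. By Lemma~\ref{lem:basis}, so is $\bb_n$ for $n\geq1$. Hence each of $\bc_1,\dots,\bc_{N-1}$ has distribution $\mu(\,\cdot\,|\,v_W\neq0)$. By the independence in Lemma~\ref{lem:ind}, $\bc_0=(0,\bv_U)$ has distribution $\mu(\,\cdot\,|\,v_W=0)$. Since $\mu(v_W=0)=1/N$, the query of any server has distribution
\[
\frac1N\,\mu(\,\cdot\,|\,v_W=0)+\frac{N-1}N\,\mu(\,\cdot\,|\,v_W\neq0)=\mu ,
\]
whatever $W$ is. This proves privacy.

\subsection{Proof of Achievable Rate}
A server's query is zero with probability $p_0$, and the answer to any nonzero query has entropy $B/L$. The rate is thus
\begin{equation}\label{eq:rate}
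\frac{DL}{N-Np_0}=\frac{1-1/N}{1-p_0},
\end{equation}
which equals $R$ by Lemma~\ref{lem:p}.

\subsection{Proof of the Upper Bound}
Take any protocol. For $T\subseteq[K]$, let
\[
h(T):=\sum_{n=1}^N H(\bA_n|\bQ_n,\bX_T).
\]
By privacy, $h(T)$ is the same for all demand sets. Since $\bQ$ is independent of the messages, we may replace $\bQ_n$ by $\bQ$ in each term. For any demand set $W$, it follows that
\begin{align*}
h(T)&\geq H(\bA|\bQ,\bX_T)\\
&=|W\setminus T|\,B+H(\bA|\bQ,\bX_{T\cup W})\\
&\geq|W\setminus T|\,B+h(T\cup W)/N.
\end{align*}
The equality uses recoverability, and the last step holds because a joint entropy is at least each marginal entropy. Write $K=aD+r$ with $0\leq r<D$. Starting from $T=\emptyset$, apply the inequality to $a$ disjoint demand sets, and then to one that contains the remaining $r$ indices. As $h\geq0$,
\[
h(\emptyset)\geq DB\sum_{i=0}^{a-1}N^{-i}+rBN^{-a}.
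\]
The rate $DB/h(\emptyset)$ is therefore at most~\eqref{eq:UB}.

\section{Proof of Theorem~\ref{thm:2}}\label{sec:2}
Partition $[K]$ into $K/D$ demand sets. By Lemma~\ref{lem:ind}, a vector drawn from $\mu$ vanishes on each of them with probability $1/N$, independently of its values on the others. Hence $p_0=N^{-K/D}$, and~\eqref{eq:rate} gives $R=C$. For $D\mid K$, the upper bound~\eqref{eq:UB} is also $C$.

\section{Proof of Theorem~\ref{thm:3}}
In this section $q=2$ and $L=1$, so blocks are single bits.

\subsection{Proof of (i)}
Let $y:=N^{1/D}-1$. From $(1+1/D)^D\leq D+1\leq2^D$, we get $1/D\leq y\leq1$. Define $\mu$ by $p_s:=y^sN^{-K/D}$. By the binomial theorem, $\mu$ has mass $1$ and~\eqref{eq:rec} holds, so Lemma~\ref{lem:ind} applies. The bits of $v$ are now independent. Given $v_W\neq0$, the weight of $v_W$ is $j$ with probability $\binom Djy^j/D$.

We change the way the basis is drawn in Step~1. Cut $[0,D)$ into consecutive half-open intervals of lengths $\binom Djy^j$, $j=1,\dots,D$. Draw $t$ uniformly from $[0,1)$, and for $n\in[D]$ let $j_n$ be the index of the interval containing $t+n-1$. Since $Dy\geq1\geq y^D$, we have $j_1=1$, and $j_n<D$ for $n<D$.

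Choose $\bb_D,\dots,\bb_1$ in this order, with $\bb_n$ of weight $j_n$ and outside the span of the vectors already chosen. For $n=D$, any vector of weight $j_D$ will do. For $1<n<D$, at most $D-2$ vectors have been chosen, while the span of $V_{j_n}$ contains all sums of two unit vectors and so has dimension at least $D-1$. For $n=1$, the set $V_1$ spans $\F_2^D$. Finally, apply one uniformly random permutation of the $D$ coordinates to all these vectors.

This basis is drawn independently of $\bv_U$, and a uniformly chosen member of it is distributed as $v_W$ given $v_W\neq0$. A uniformly chosen member of $\bc_1,\dots,\bc_D$ thus has distribution $\mu(\,\cdot\,|\,v_W\neq0)$, which suffices for the privacy argument in Section~\ref{sec:priv}. By~\eqref{eq:rate}, the rate is $C$, and this meets~\eqref{eq:UB} when $D\mid K$.

\subsection{Proof of (ii)}
Here $(\beta_1,\dots,\beta_4)=(1,\frac23,1,4)$, and $\mathbf 1^\tr M^ie_4=1,1,\frac52,5$ for $i=0,1,2,3$. Hence $f_4/g_4=10/33$, and $R\geq132/155$.

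Take any linear protocol. For each server and each query, fix a basis of the span of the answer's coefficient vectors, and call its members \emph{requested}. For nonzero $v\in\F_2^7$, let $z(v)$ be the expected number of servers from which $v$ is requested. By privacy, $z(v)$ does not depend on $W$. The rate is $4/\sum_vz(v)$.

Given $W$, assign a cost $c_W(v)$ to a nonzero vector with $i$ ones outside $W$ and $j$ ones inside $W$, as follows:
\[
\begin{array}{c|cccc}
 & i=0 & i=1 & i=2 & i=3\\ \hline
j=0 & - & 396 & 372 & 354\\
1\leq j\leq3 & 606 & 507 & 513 & 518\\
j=4 & 606 & 507 & 513 & 516
\end{array}
\]
If $v$ has weight $s$ and $W$ is uniform, the pair $(i,j)$ with $i+j=s$ occurs with probability $\binom3i\binom4j/\binom7s$. For $s=1,\dots,7$, the average costs are
\[
516,\ \ 516,\ \ 516,\ \ \tfrac{17996}{35},\ \ \tfrac{10785}{21},\ \ \tfrac{3611}{7},\ \ 516,
\]
and none exceeds $516$.

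Now fix $W$ and a realization of the queries. By recoverability, the span of all requested vectors contains the four unit vectors indexed by $W$. Choose a basis of this span among the requested vectors. It has $4+\rho$ members, where $\rho$ is the rank of their restrictions to $U$, and at least four members have $j\geq1$.
\begin{itemize}
\item If $\rho=0$, its total cost is $4\cdot606=2424$.
\item If $\rho=1$, each member restricts on $U$ to $0$ or to one fixed vector $u$, of weight $i\in\{1,2,3\}$. Among those restricting to $u$, at most one has $j=0$ and at most one has $j=4$. According to $i$, the cost is at least $396+4\cdot507$, $372+4\cdot513$, or $354+516+3\cdot518$. All three equal $2424$.
\item If $\rho\geq2$, the cost is at least $4\cdot507+2\cdot354>2424$.
\end{itemize}
Thus $\sum_vz(v)c_W(v)\geq2424$ for every $W$. Averaging over $W$ gives $516\sum_vz(v)\geq2424$. Every rate is therefore at most $86/101<132/155\leq R$.

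\section{An Illustrative Example}
We take $K=4$, $D=2$, $L=2$, and $N=5$, as in the example of~\cite{WHS2025}, but work over $\F_2$. Recurrence~\eqref{eq:rec} reads $4p_s=2p_{s+1}+p_{s+2}$, and $j^*=1$ gives
\[
(p_0,p_1,p_2,p_3,p_4)=\tfrac1{75}\,(3,4,4,8,0).
\]
Let $W=\{1,2\}$. Suppose that Step~1 yields $j=2$, $\bv_U=(10,00)$, and the basis $(10,10)$, $(01,10)$, $(11,10)$, $(10,01)$. The five answers are
\begin{align*}
\mathbf Y_0&=\bX_{3,1},\\
\mathbf Y_1&=\bX_{1,1}+\bX_{2,1}+\bX_{3,1},\\
\mathbf Y_2&=\bX_{1,2}+\bX_{2,1}+\bX_{3,1},\\
\mathbf Y_3&=\bX_{1,1}+\bX_{1,2}+\bX_{2,1}+\bX_{3,1},\\
\mathbf Y_4&=\bX_{1,1}+\bX_{2,2}+\bX_{3,1}.
\end{align*}
The user finds $\bX_{1,1}=\mathbf Y_2+\mathbf Y_3$ and $\bX_{1,2}=\mathbf Y_1+\mathbf Y_3$, and then obtains $\bX_{2,1}$ and $\bX_{2,2}$ from $\mathbf Y_1+\mathbf Y_0$ and $\mathbf Y_4+\mathbf Y_0$. Over the user's random choices, each server is silent with probability $p_0=1/25$. The rate is $(4/5)/(24/25)=5/6$, which is the capacity~\eqref{eq:C}.

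\end{document}
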